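# ALMOST SURE CONSTRAINTS AND THE OPTIMALITY EQUATION FOR GENERAL SETS OF ADMISSIBLE STRATEGIES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Müller [9] proved the optimality equation for sets of strategies that are weakly complete relative to minorization by pairs. His leading examples, the maximal sets and the finite stopping rules, are specified by a condition on the trajectory. We ask whether this is forced. If the optimality equation holds for every bounded cost, does admissibility amount, up to approximation in total variation, to the requirement that one fixed event occur almost surely?

State and decision spaces are countable and the horizon is infinite. We obtain two results.

- The answer is positive for all analytic sets of strategies exactly when countably many strategies account for almost all trajectories that are not atoms (Theorem 8). Every other system has a σ-compact counterexample.
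- In any system, let the equation hold for all bounded costs over a set that is σ-compact or has a $G_\delta$ closure in total variation. Then the answer is positive exactly when this closure is invariant under Kuhn's equivalence of mixed strategies (Theorem 12).

Earlier work is discussed in Section 13.

## 1. The dynamic system

(a) *States.* The state space is countable and the initial state $s_0$ is fixed. A random initial state can be produced by an additional first step.

(b) *Decisions.* At the history $h=(s_0,d_0,\dots,s_n)$, of length $n$, a decision is taken from a non-empty countable set $D(h)$.

(c) *Law of motion.* The next state has distribution $p(\cdot\mid h,d)$. Let $q(h)$ be the product of the transition probabilities along $h$, and put $q(L)=\sum_{h\in L}q(h)$. We consider only histories with $q(h)>0$.

(d) *Trajectories.* These are the infinite histories $x$, with sections $x|n$. They form a Polish space $X$, with the cylinders $[h]$ as a base. An *event* is a universally measurable subset of $X$.

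(e) *Strategies.* These are the elements of $\Sigma=\prod_hD(h)$. Topological terms for sets of strategies refer to the product of the discrete topologies. Any non-empty $\Theta\subset\Sigma$ may serve as the set of admissible strategies.

## 2. Notation

We write $h\sim\vartheta$ if all decisions in $h$ are those prescribed by $\vartheta$. The closed set of trajectories compatible with $\vartheta$ is $[\vartheta]$. The measure $P_\vartheta$ gives $[h]$ the mass $q(h)$ if $h\sim\vartheta$, and $0$ otherwise. Approximating closed sets by unions of cylinders, we get

$$P_\vartheta(A)=P_\eta(A)\qquad\text{for Borel }A\subset[\vartheta]\cap[\eta].\tag{1}$$

Let $\rho(P,Q)=\sup_A|P(A)-Q(A)|$, and let $\rho_n$ be the same distance between the laws of $x|n$. By (1),

$$\rho(P_\vartheta,P_\eta)=1-P_\vartheta([\eta])=q\{h:\ h\sim\vartheta,\ h\sim\eta,\ \vartheta(h)\ne\eta(h)\}.\tag{2}$$

In particular $P_\vartheta([\eta])$ is upper semicontinuous in $(\vartheta,\eta)$. The closure of $\Theta$ in total variation is

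$$\overline\Theta=\{\eta:\ \inf_{\vartheta\in\Theta}\rho(P_\vartheta,P_\eta)=0\}.$$

A Borel set is *$\Theta$-null* if it is null for every $P_\vartheta$, $\vartheta\in\Theta$. Given $\eta$, choose $\vartheta_1,\vartheta_2,\ldots\in\Theta$ so that $B(\eta)=[\eta]\cap\bigcup_i[\vartheta_i]$ has the largest possible $P_\eta$-measure. By (1),

$$[\eta]\setminus B(\eta)\ \text{ is }\Theta\text{-null},\tag{3}$$

and $P_\eta(B(\eta))=1$ if and only if $P_\eta$ vanishes on all $\Theta$-null sets.

If $h\sim\vartheta$ and $h\sim\vartheta'$, the *pasting* $\vartheta*_h\vartheta'$ uses $\vartheta'$ at $h$ and at its extensions, and $\vartheta$ elsewhere. We have

$$[\vartheta*_h\vartheta']\subset[\vartheta]\cup[\vartheta'],\qquad P_{\vartheta*_h\vartheta'}\le P_\vartheta+P_{\vartheta'}.\tag{4}$$

A *mixed strategy* is a Borel probability $\pi$ on $\Sigma$, and $P_\pi=\int P_\vartheta\,\pi(d\vartheta)$. It is *carried* by every set that contains a Borel set of $\pi$-measure one.

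## 3. Formulation of the problem

A *cost* is a bounded Borel function $k$ on $X$. For histories compatible with some admissible strategy put

$$w^*(h)=\inf\{E_\vartheta(k\mid h):\ \vartheta\in\Theta,\ h\sim\vartheta\}.$$

The optimality equation is

$$w^*(h)=\inf_{\vartheta\in\Theta,\ h\sim\vartheta}\ \sum_sp(s\mid h,\vartheta(h))\,w^*(h,\vartheta(h),s).\tag{5}$$

We call $\Theta$ *universal* if (5) holds for all costs and all such histories.

Equation (34) of [9] fixes the entire earlier decision functions rather than the history. It agrees with (5) for combinable sets [9, Lemma 11] and for sets closed under pasting. We use (5) because (34) holds automatically whenever the first decision function determines the strategy.

Passing from $\Theta$ to $\overline\Theta$ changes neither side of (5). By (2), the optimal value of the cost $1-1_{[\eta]}$ is the distance from $\eta$ to $\Theta$. Hence two sets have the same optimal values for all costs exactly when their closures in total variation agree. For an event $G$ put

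$$\Theta_G=\{\vartheta:\ P_\vartheta(G)=1\}.$$

We say that $G$ *describes* $\Theta$ if $\overline\Theta=\Theta_G$. The problem is to decide which universal sets are described by an event.

## 4

LEMMA. *The following are equivalent:*

(a) *$\Theta$ is universal;*

(b) *$\overline\Theta$ consists of all $\eta$ for which $P_\eta$ vanishes on every $\Theta$-null set;*

(c) *$\overline\Theta$ is closed under pasting.*

*Moreover, every non-empty set closed under pasting is universal.*

*Proof.* (a)⇒(b). Members of $\overline\Theta$ clearly have the stated property. Conversely, let $\eta$ have it. Then $P_\eta(B(\eta))=1$, and every history compatible with $\eta$ is compatible with a member of $\Theta$. So at these histories the decision of $\eta$ competes in (5). Take $k=1-1_{[\eta]}$. Iteration of (5) gives

$$w^*(s_0)\le E_\eta\,w^*(x|n).$$

For $x\in[\eta]\cap[\vartheta_i]$ we have $0\le w^*(x|n)\le1-P_\eta([\vartheta_i]\mid x|n)$, by (1). By Lévy's zero-one law the bound tends to $0$ almost surely on this set. Hence $w^*(s_0)=0$, that is, $\eta\in\overline\Theta$.

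(b)⇒(c) follows from (4).

It remains to prove the last assertion, which also gives (c)⇒(a). The inequality $\ge$ in (5) follows by conditioning on the next state. For $\le$, take an admissible $\vartheta$ with $h\sim\vartheta$. Paste $\varepsilon$-optimal admissible strategies into it at finitely many successors $(h,\vartheta(h),s)$ of total conditional probability at least $1-\varepsilon$, and let $\varepsilon\to0$. ∎

Thus a universal set is always given by a family of almost sure constraints. The question is whether one constraint suffices.

## 5

DEFINITION. Two mixed strategies are *equivalent* if $P_\pi=P_{\pi'}$; compare Kuhn [7]. A set of strategies is *invariant* if, whenever it carries a mixed strategy, it carries all equivalent ones.

Every $\Theta_G$ is invariant, since it carries $\pi$ if and only if $P_\pi(G)=1$.

## 6

EXAMPLES. (a) A maximal set in the sense of [9] is described by the event that only permitted decisions are taken. The set of finite stopping rules is described by the event that stopping occurs.

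(b) Let the states $s_n$, $n\ge1$, be independent and uniform on $\{1,\dots,n\}$, and let the decisions be $0$ and $1$. The set

$$\Theta=\{\vartheta:\ E_\vartheta d_n\to0\}$$

equals $\overline\Theta$ and is universal by (4). Let $(\xi_n)$ be an independent copy of $(s_n)$, and put $d_0=0$. The rules "$d_n=1$ iff $s_n=\xi_n$" and "$d_n=1$ iff $\xi_n=1$" define equivalent mixed strategies. The first is carried by $\Theta$. By the Borel–Cantelli lemma the second is carried by its complement. So no event describes this transversality condition.

(c) Let $\Sigma_0$ be a non-empty compact set of strategies, for instance the Markov strategies of a finite model. Let $\Theta$ be the smallest set containing $\Sigma_0$ and closed under pasting. Each of the countably many maps $*_h$ is continuous on a closed domain, so $\Theta$ is σ-compact. It is universal, and by (4) it has the same null sets as $\Sigma_0$.

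## 7

DEFINITION. Put $X_0=\{x:\ q(x|n)\to0\}$. A trajectory outside $X_0$ is an atom for every strategy compatible with it. The system is *tame* if there are strategies $\eta_1,\eta_2,\dots$ such that

$$P_\eta\Big(X_0\setminus\bigcup_i[\eta_i]\Big)=0\qquad\text{for all }\eta\in\Sigma.\tag{6}$$

LEMMA. *Suppose that the system is not tame, and put $\delta_j=2^{-j-4}$. There are sets of histories $W_0\neq\emptyset,W_1,W_2,\dots$ with the following property. For every $g\in W_j$ there are strategies $\eta_g^0,\eta_g^1$ compatible with $g$, and four disjoint sets $L_{ce}(g)\subset W_{j+1}$, $c,e\in\{0,1\}$, of proper extensions of $g$ of a common length, such that*

(i) *the members of $L_{ce}(g)$ are compatible with $\eta_g^c$ but not with $\eta_g^{1-c}$;*

(ii) *$(\tfrac12-2\delta_j)\,q(g)\le q(L_{ce}(g))\le\tfrac12\,q(g)$.*

*Proof.* By transfinite recursion choose strategies $\eta_\alpha$, $\alpha<\omega_1$, such that

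$$Y_\alpha=(X_0\cap[\eta_\alpha])\setminus\bigcup_{\beta<\alpha}[\eta_\beta]$$

has positive $P_{\eta_\alpha}$-measure. Call $\alpha$ *$j$-dense at $h$* if $h\sim\eta_\alpha$ and $P_{\eta_\alpha}(Y_\alpha\mid h)>1-\delta_j$. Let $W_j$ consist of the histories at which uncountably many $\alpha$ are $j$-dense.

Discard the countably many $\alpha$ which, for some $j$, are $j$-dense at a history outside $W_j$. For each remaining $\alpha$, each $j$ and almost every $x\in Y_\alpha$, Lévy's law gives $x|n\in W_j$ for all large $n$. In particular $W_0\ne\emptyset$.

Let $g\in W_j$. Choose remaining indices $\alpha_0<\alpha_1$ that are $j$-dense at $g$, and put $\eta_g^c=\eta_{\alpha_c}$. The set $Z=[\eta_g^0]\cap[\eta_g^1]$ misses $Y_{\alpha_1}$. By (1), its conditional probability given $g$ is less than $\delta_j$ under both strategies. Hence

$$P_{\eta_g^c}(Y_{\alpha_c}\setminus Z\mid g)>1-2\delta_j.$$

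For almost every $x\in Y_{\alpha_c}\setminus Z$ and all large $n$, the section $x|n$ lies in $W_{j+1}$, is incompatible with $\eta_g^{1-c}$, and has $q(x|n)<\delta_jq(g)$. So for one large $n$ and both values of $c$ there is a finite set of such sections, extending $g$, of total weight greater than $(1-2\delta_j)q(g)$.

Put its elements successively into $L_{c0}(g)$ as long as the weight does not exceed $q(g)/2$. Fill $L_{c1}(g)$ from the remainder in the same way. This gives (ii). ∎

## 8. Systems in which one constraint always suffices

THEOREM. *For a system as in Section 1 the following are equivalent:*

(a) *the system is tame;*

(b) *every analytic universal set is described by an analytic event;*

(c) *every σ-compact universal set is described by an event.*

*Proof.* (a)⇒(b). Let $\Theta$ be analytic and universal. With the $\eta_i$ of (6) put

$$G=\bigcup_iB(\eta_i)\ \cup\ \bigcup_{\vartheta\in\Theta}([\vartheta]\setminus X_0).$$

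This set is analytic. By (3) and (6), $\Theta\subset\Theta_G$, and hence $\overline\Theta\subset\Theta_G$.

Conversely, let $P_\eta(G)=1$. The set $[\eta]\setminus X_0$ consists of atoms and is therefore countable. So countably many sets $[\vartheta]$, $\vartheta\in\Theta$, cover $P_\eta$-almost all trajectories. By (1) and Lemma 4, $\eta\in\overline\Theta$.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that the system is not tame, and apply Lemma 7. Let generation $0$ consist of one history $g_0\in W_0$. Let generation $j+1$ be the union of the sets $L_{ce}(g)$ with $g$ in generation $j$. A member $g'$ of $L_{ce}(g)$ receives the labels $c(g')=c$ and $e(g')=e$. Put $e(g_0)=0$. Distinct histories of one generation are incomparable.

Let $\varphi$ assign a bit to every history of every generation. Define a strategy by

$$\vartheta^\varphi(h)=\eta_g^{\varphi(g)}(h),$$

where $g$ is the longest section of $h$, possibly $h$ itself, that belongs to a generation. If there is none, use $\eta^0_{g_0}(h)$. By (i), a history $g'\in L_{ce}(g)$ is compatible with $\vartheta^\varphi$ exactly when $g$ is compatible with it and $c=\varphi(g)$.

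For $\xi\in\{0,1\}^{\mathbb N_0}$ let $\vartheta_\xi$ and $\vartheta'_\xi$ be the strategies obtained from

$$\varphi(g)=\xi_j\qquad\text{and}\qquad\varphi(g)=\xi_j+e(g)\pmod 2,$$

respectively, where $j$ is the generation of $g$. Both depend continuously on $\xi$.

Let the $\xi_j$ be independent fair bits. Whether $h\sim\vartheta^\varphi$ depends only on the values of $\varphi$ at sections of $h$, and there is at most one such section in each generation. Under both rules these values are independent fair bits. Thus the laws of $\vartheta_\xi$ and $\vartheta'_\xi$ are equivalent.

Let $K_\xi$ be the set of trajectories in $[\vartheta'_\xi]$ that pass through all generations. By (ii),

$$P_{\vartheta'_\xi}(K_\xi)\ge q(g_0)\prod_j(1-4\delta_j)>0.$$

Now fix any $\xi'$. If a trajectory in $K_\xi\cap[\vartheta_{\xi'}]$ passes through $g_0,g_1,\dots$, then $c(g_{j+1})=\xi'_j$ and $e(g_j)=\xi_j+\xi'_j \pmod 2$ for all $j$. So all its labels are prescribed. By (ii), the histories of generation $j$ with a prescribed sequence of labels have total weight at most $2^{-j}$. Hence $P_{\vartheta_{\xi'}}(K_\xi)=0$.

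Form the σ-compact universal set $\Theta$ from the compact set of all $\vartheta_\xi$, as in Example 6(c). Every $K_\xi$ is $\Theta$-null, so no $\vartheta'_\xi$ belongs to $\overline\Theta$. Therefore $\overline\Theta$ is not invariant, and no event describes $\Theta$. ∎

## 9

In a stationary Markov model with finitely many states and decisions, an *end component* is a non-empty set of state-decision pairs which contains a pair at every possible successor state and whose transition graph is strongly connected. Under every strategy, the pairs used infinitely often almost surely form an end component [2].

COROLLARY. (a) *Every stopping problem, with stopping leading to an absorbing state, is tame.*

(b) *A finite stationary Markov model fails to be tame if and only if some reachable end component contains both two pairs with the same state and a pair with more than one possible successor.*

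*Proof.* (a) The strategy that never stops is compatible with all of $X_0$.

(b) Suppose that there is no such component. Almost every trajectory in $X_0$ eventually stays in an end component with a random transition, which then has only one decision per state. The countably many strategies that follow a finite history and then become stationary satisfy (6).

Conversely, let a reachable component contain distinct pairs $(s,d^0)$, $(s,d^1)$ and a pair $(s',d')$ with random successor. For a binary sequence $\xi$, let $\eta^\xi$ follow a fixed history into the component and then proceed in rounds. In round $j$ it goes to $s$, decides $d^{\xi_j}$, goes to $s'$ and decides $d'$. The passages use fixed stationary rules that stay in the component and arrive almost surely.

The trajectories of $\eta^\xi$ that complete all rounds form a set $Y_\xi\subset X_0$ of positive probability, and these sets are disjoint. Any one strategy gives positive measure to only countably many of them. By (1), no countable family satisfies (6). ∎

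## 10

We now turn to individual sets of strategies in an arbitrary system. The main step is the following alternative.

LEMMA. *Let $\Gamma\subset\Sigma$ be a non-empty $G_\delta$ set closed under pasting, and let $A\subset\Sigma$ be Borel. Then one of the following holds:*

(α) *there is a $\Gamma$-null $F_\sigma$ set $N$ with $P_\zeta(N)>0$ for all $\zeta\in A$;*

(β) *there are mixed strategies $\pi$ carried by $A$ and $\pi'$ carried by $\Gamma$ with $P_\pi\ll P_{\pi'}$.*

*Proof.* Assume that (α) fails.

(a) *Reduction of $A$.* Call $O\subset A$ *thick* if for every $\Gamma$-null $F_\sigma$ set $N$ some $\zeta\in O$ has $P_\zeta(N)=0$. Thus $A$ is thick. A countable union of sets that are not thick is not thick.

Give $A$ a finer Polish topology with the same Borel sets [6, 13.1], and remove all open sets that are not thick. The remainder is closed and non-empty, and all its non-empty relatively open subsets are thick. We call it $A$ again.

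Let $\mathcal M$ be the Polish space of probabilities on $A$. For every $\Gamma$-null $F_\sigma$ set $N$,

$$\text{the finitely supported }\pi\text{ with }P_\pi(N)=0\text{ are dense in }\mathcal M.\tag{7}$$

(b) *Boxes.* Write $\Gamma=\bigcap_{j\ge1}U_j$ with $U_j$ open. For $\gamma\in\Gamma$, the *box* $V(\gamma,m)$ of depth $m$ consists of all strategies that agree with $\gamma$ at histories of length less than $m$. For each $j$ it lies in $U_j$ when $m$ is large.

For a finite formal convex combination $\kappa=\sum t_iV_i$ of boxes put

$$\mathcal C(\kappa)=\Big\{\sum t_iP_{\pi_i}:\ \pi_i\text{ carried by }V_i\Big\},\qquad\Delta_\kappa(\pi)=\inf_{R\in\mathcal C(\kappa)}\rho(P_\pi,R).$$

If $m$ exceeds all the depths, we may replace $\rho$ by $\rho_m$ here. Indeed, the conditional law of $R$ after time $m$ can be changed to that of $P_\pi$ without leaving $\mathcal C(\kappa)$. Each $P_\pi([h])$ is continuous in $\pi$, so Scheffé's lemma shows that $\Delta_\kappa$ is continuous on $\mathcal M$.

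A *$j$-refinement* of $\kappa$ replaces each $V_i$ by a finite convex combination of boxes contained in $V_i\cap U_j$, whose depths are at least $j$ and at least that of $V_i$. We claim, for all $\kappa$, $j$ and $r>0$:

$$\{\pi:\ \Delta_{\kappa'}(\pi)<r\text{ for some }j\text{-refinement }\kappa'\text{ of }\kappa\}\ \text{ is dense in }\{\Delta_\kappa<r\}.\tag{8}$$

(c) *A value function.* Suppose that (8) fails. Then there is a non-empty open convex $O\subset\{\Delta_\kappa<r\}$ such that the convex sets $\{P_\pi:\pi\in O\}$ and $\mathcal C'=\bigcup_{\kappa'}\mathcal C(\kappa')$ have $\rho$-distance at least $r$.

The Hahn–Banach theorem gives a number $a$ and a norm-continuous linear functional $\Lambda$ on the finite signed measures, with values in $[0,1]$ on probabilities, such that

$$\Lambda\le a\ \text{ on }\mathcal C',\qquad\Lambda(P_\pi)\ge a+r\ \text{ for }\pi\in O.\tag{9}$$

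To obtain this normalization, average a separating functional of norm one with the total mass.

Although $\Lambda$ need not be an integral, it has a value function

$$u(h)=\sup\{\Lambda(P_\eta(\cdot\mid h)):\ \eta\in\Sigma,\ h\sim\eta\}.$$

Combining nearly optimal continuations gives $u(h)\ge\sum_sp(s\mid h,d)\,u(h,d,s)$ for all $d$. So under every strategy $u(x|n)$ is a supermartingale with values in $[0,1]$. It converges almost surely to $u_\infty(x):=\limsup_n u(x|n)$. Since $\Lambda(P_\eta)\le E_\eta u(x|n)$ for all $n$, we have

$$\Lambda(P_\eta)\le E_\eta u_\infty\qquad(\eta\in\Sigma).\tag{10}$$

On the other hand, the supremum of $\Lambda(P_\eta)$ over a box $V(\gamma,m)$ equals $E_\gamma u(x|m)$, which is at least $E_\gamma u_\infty$. For $\gamma\in\Gamma\cap V_i$ and large $m$ this box may replace $V_i$ in a $j$-refinement. Thus (9) gives

$$\sum_it_i\sup_{\gamma\in\Gamma\cap V_i}E_\gamma u_\infty\le a.\tag{11}$$

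(d) *Proof of (8).* Call $h$ *$\varepsilon$-good* if some $\gamma_h\in\Gamma$ with $h\sim\gamma_h$ satisfies

$$E_{\gamma_h}(u_\infty\mid h)\ge u(h)-\varepsilon.$$

Let $N$ be the set of trajectories which, for some rational $\varepsilon>0$, have only finitely many $\varepsilon$-good sections. This is an $F_\sigma$ set. It is $\Gamma$-null, because under $\gamma\in\Gamma$ both $E_\gamma(u_\infty\mid x|n)$ and $u(x|n)$ converge almost surely to $u_\infty$. Put $f=u_\infty1_{X\setminus N}$.

Let $\eta\in V_i=V(\gamma_i,m_i)$, and let $\varepsilon>0$ be rational. Every trajectory outside $N$ has a first $\varepsilon$-good section of length at least $m_i$. Choose a finite set $Y$ of these sections, compatible with $\eta$, whose cylinders cover $X\setminus N$ up to $P_\eta$-measure $\varepsilon$. The members of $Y$ are incomparable.

Start with $\gamma_i$ and run through the sections $g$ of members of $Y$ that have length at least $m_i$, in order of increasing length. At $g$, paste in $\gamma_h$ for some $h\in Y$ extending or equal to $g$. Each pasting is legitimate, because the decisions leading to $g$ already agree with those of $\eta$.

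We obtain $\gamma\in\Gamma\cap V_i$ which is compatible with every $h\in Y$ and continues from there as $\gamma_h$. Since $u(h)\ge E_\eta(u_\infty\mid h)$,

$$E_\gamma u_\infty\ge\sum_{h\in Y}q(h)(u(h)-\varepsilon)\ge E_\eta f-2\varepsilon.$$

Together with (11) this shows that $\int f\,dR\le a$ for all $R\in\mathcal C(\kappa)$.

By (7) choose a finitely supported $\pi\in O$ with $P_\pi(N)=0$. Then (10) yields

$$\Lambda(P_\pi)\le\int f\,dP_\pi\le a+\Delta_\kappa(\pi)<a+r,$$

contrary to (9). This proves (8).

(e) *Passage to the limit.* The set in (8) is open, and by the Lindelöf property countably many refinements suffice to produce it. Start from the box $\kappa_0=\Sigma$ of depth $0$, and repeatedly adjoin these refinements for all $j$ and all rational $r>0$. This gives a countable family of combinations.

By Baire's theorem there is one $\pi\in\mathcal M$ with the following property. Whenever $\kappa$ is in the family, $r$ is rational and $\Delta_\kappa(\pi)<r$, there is for every $j$ a $j$-refinement $\kappa'$ in the family with $\Delta_{\kappa'}(\pi)<r$.

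Fix $r=1/n$. Since $\Delta_{\kappa_0}(\pi)=0$, we obtain $\kappa_1,\kappa_2,\dots$, where $\kappa_j$ is a $j$-refinement of $\kappa_{j-1}$ and $\Delta_{\kappa_j}(\pi)<1/n$. Their weights define a random decreasing sequence of boxes. Its intersection is a single strategy, which lies in $\bigcap U_j=\Gamma$. Let $\pi'_n$ be the law of this strategy.

Up to time $j$, the measure $P_{\pi'_n}$ agrees with every member of $\mathcal C(\kappa_j)$. Hence $\rho_j(P_\pi,P_{\pi'_n})<1/n$ for all $j$, and so $\rho(P_\pi,P_{\pi'_n})\le1/n$. Now $\pi'=\sum_{n\ge1}2^{-n}\pi'_n$ gives (β). ∎

## 11

LEMMA. *Let $\overline\Theta$ be invariant and carry $\sigma$, and let $\sigma'$ be any mixed strategy. There is a Borel set $F$ with $P_\sigma(F)=1$ such that, for $\sigma'$-almost every $\eta$,*

$$P_\eta(F\cap N)=0\qquad\text{for all }\Theta\text{-null sets }N.$$

*Proof.* Put $a(h,d)=\sigma\{\vartheta:h\sim\vartheta,\ \vartheta(h)=d\}$, and define $a'$ from $\sigma'$ in the same way. Fix an integer $M\ge1$. Call $(h,d)$ *allowed* if $a'\le Ma$ holds for this pair and for all pairs leading to it. Put $b=a'/M$ on allowed pairs and $b=0$ on the others. Then $b\le a$.

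We construct a random strategy $\vartheta$. Draw $\eta$ from $\sigma'$, and independently toss a coin showing heads with probability $1/M$. On heads put $\vartheta(h)=\eta(h)$ whenever $h\sim\eta$ and $(h,\eta(h))$ is allowed. In all other cases draw $\vartheta(h)$ independently, with probabilities proportional to $a(h,d)-b(h,d)$. If these numbers all vanish, use a fixed decision.

We show by induction on the length of $h$ that

$$\Pr(h\sim\vartheta,\ \vartheta(h)=d)=a(h,d).$$

The preceding step, or the definition at the initial history, gives $\Pr(h\sim\vartheta)=\sum_{d'}a(h,d')$. The event that $d$ is copied from $\eta$ at $h$ has probability $b(h,d)$ and implies $h\sim\vartheta$. So $h\sim\vartheta$ holds without copying at $h$ with probability $\sum_{d'}(a-b)(h,d')$. This case contributes $a(h,d)-b(h,d)$, as required.

The law of $\vartheta$ is therefore equivalent to $\sigma$, and $\vartheta\in\overline\Theta$ almost surely.

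Let $F_M$ be the closed set of trajectories all of whose pairs are allowed. On heads, $[\eta]\cap F_M\subset[\vartheta]$. By Fubini's theorem and (1), for $\sigma'$-almost every $\eta$ we have $P_\eta(F_M\cap N)=0$ for all $\Theta$-null $N$.

Finally, along a trajectory the ratio $a'/a$ equals $P_{\sigma'}([x|n])/P_\sigma([x|n])$. Under $P_\sigma$ this is a non-negative supermartingale, hence almost surely bounded. So $F=\bigcup_MF_M$ has the required properties. ∎

## 12. A criterion for description by one event

THEOREM. *In a system as in Section 1 let $\Theta$ be universal, and assume that*

(i) *$\overline\Theta$ is a $G_\delta$ set, or*

(ii) *$\Theta$ is σ-compact.*

*Then $\Theta$ is described by an event if and only if $\overline\Theta$ is invariant. The event can be chosen $G_\delta$ in case* (i) *and $F_\sigma$ in case* (ii).

*Proof.* Necessity was noted in Section 5. Let $\overline\Theta$ be invariant.

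(i) By Lemma 4 we may apply Lemma 10 to $\Gamma=\overline\Theta$ and $A=\Sigma\setminus\overline\Theta$. In case (α), the $G_\delta$ set $X\setminus N$ describes $\Theta$.

In case (β), apply Lemma 11 with $\sigma=\pi'$ and $\sigma'=\pi$. Since $P_\pi\ll P_{\pi'}$, we have $P_\eta(F)=1$ for $\pi$-almost every $\eta$. Hence almost every such $P_\eta$ vanishes on all $\Theta$-null sets, and $\eta\in\overline\Theta$ by Lemma 4. This is impossible, because $A$ carries $\pi$.

(ii) Enlarge the system by a decision $\dagger$, available at every history, which leads to an absorbing state with a single decision. The original trajectories and strategies form closed subsets of the new spaces.

For $\eta\in\Sigma$ and closed $C\subset[\eta]$, let $\eta^C$ follow $\eta$ at the histories whose cylinders meet $C$, and choose $\dagger$ elsewhere. Then $[\eta^C]\cap X=C$.

In the enlarged system put

$$\Gamma=\{\zeta:\ P_\vartheta([\zeta])=0\text{ for all }\vartheta\in\Theta\}.$$

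This set contains all strategies that choose $\dagger$ by a fixed time. It is closed under pasting by (4). Write $\Theta=\bigcup\Theta_i$ with $\Theta_i$ compact. By upper semicontinuity, the sets

$$\{\zeta:\ P_\vartheta([\zeta])\ge1/n\text{ for some }\vartheta\in\Theta_i\}$$

are closed. Hence $\Gamma$ is a $G_\delta$ set.

Consider the pairs $(\vartheta,\zeta)$ with $\vartheta\in\Theta$, with $\zeta(h)\in\{\vartheta(h),\dagger\}$ at all original histories, and with $P_\vartheta([\zeta])>0$. They form a σ-compact set. Let $A$ be its projection on the second coordinate. For such a pair, $P_\zeta\le P_\vartheta$ on $X$ and $P_\zeta(X)>0$. We apply Lemma 10 to $\Gamma$ and $A$.

Suppose that (α) holds. Every trajectory outside $X$ is an atom for some member of $\Gamma$, so $N\subset X$. We show that $N$ describes $\Theta$.

If $P_\vartheta(N)<1$ for some $\vartheta\in\Theta$, choose a closed $C\subset[\vartheta]\setminus N$ of positive measure. Then $\vartheta^C\in A$ and $P_{\vartheta^C}(N)=0$, contrary to (α). Hence $\overline\Theta\subset\Theta_N$.

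Conversely, let $\eta\in\Sigma$ and $P_\eta(N)=1$. For closed $C\subset[\eta]\setminus B(\eta)$ we have $\eta^C\in\Gamma$ by (3), and therefore

$$P_\eta(C)=P_\eta(C\cap N)=P_{\eta^C}(N)=0.$$

Thus $P_\eta(B(\eta))=1$, and $\eta\in\overline\Theta$ by Lemma 4.

It remains to exclude (β). A Borel set with σ-compact sections has a Borel selector [6, 18.18], so we can choose for each $\zeta\in A$ a corresponding $\vartheta$ in a Borel way. This turns $\pi$ into a mixed strategy $\sigma$ carried by $\Theta$, with $P_\pi\le P_\sigma$ on $X$.

For $\zeta\in\Gamma$, let $\hat\zeta\in\Sigma$ be obtained by replacing $\dagger$ with a fixed decision at each history. This turns $\pi'$ into a mixed strategy $\sigma'$. Let $F\subset X$ be the set given by Lemma 11.

For $\zeta\in\Gamma$ the set $[\zeta]\cap X$ is $\Theta$-null and contained in $[\hat\zeta]$. By (1),

$$P_\zeta(F)=P_{\hat\zeta}(F\cap[\zeta])=0\qquad\text{for }\pi'\text{-almost every }\zeta.$$

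So $P_{\pi'}(F)=0$, and hence $P_\pi(F)=0$. Also $P_\pi(X\setminus F)\le P_\sigma(X\setminus F)=0$. Thus $P_\pi(X)=0$, although $P_\zeta(X)>0$ for every $\zeta\in A$. This contradiction completes the proof. ∎

## 13

*Remark.* Besides [9], sufficient conditions of lattice type for the optimality equation appear in Rishel [12] and, in a very general setting, in Jacka and Vidmar [5]. For sets of probability measures, the equivalence of time consistency and stability under pasting is known; see Delbaen [3] and Nutz and Soner [10]. The equivalence of (a) and (c) in Lemma 4 is its counterpart for strategies.

Finding one event that agrees almost surely with each $B(\eta)$ is an aggregation problem in the sense of Soner, Touzi and Zhang [13]; see also [8]. Obstructing such a gluing by two transversal families and Fubini's theorem is a known idea. De Pauw [4] uses it for Hausdorff measures, and shows that with weaker measurability requirements the gluing problem can be undecidable in ZFC. Theorem 8 shows that two such families can be built in every system that is not tame.

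The closest relative of Lemma 10 is Rainwater's lemma [11], which is also proved by convex separation. It says that a measure singular to every member of a weak* compact convex set of probabilities on a compact space is carried by an $F_\sigma$ set null for all of them. In Lemma 10, stability under pasting and the $G_\delta$ assumption take the place of compactness.

For general families of measures, mutual singularity of all mixtures does not imply separation by a Borel set; this follows from Blackwell [1]. We leave open whether Theorem 12 extends to all universal sets for which $\overline\Theta$ is Borel.
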